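\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\boldsymbol{\epsilon}}

\title{Exact compression bounds for scenario based and cascading optimization without identically distributed samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability of constraint violation in scenario based optimization when the scenarios are independent but need not share a distribution. We first show that, for compression algorithms with an order structure, the binomial tail of the identically distributed theory is replaced by a Poisson binomial tail, with no additional factor, and we extend the result to algorithms that discard samples. We then prove this bound for convex scenario programs and for cascades of programs that use the same scenarios, without any non-degeneracy assumption, and show that it is attained. For cascades the result sharpens the known bounds even when the scenarios are identically distributed. We also bound the error averaged over the sampling distributions, and obtain exact guarantees for data that drift over time.
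\end{abstract}

\section{Introduction}
Scenario based optimization handles an uncertain constraint by enforcing it on finitely many observed values of the uncertainty. Its guarantees describe how likely the resulting decision is to violate the constraint for a new value. For a convex program with $d$ variables and $m$ i.i.d.\ scenarios, Campi and Garatti \cite{CG08}, refining \cite{CC06}, proved that the violation probability exceeds $\epsilon$ with probability at most
\begin{equation}\label{eq:binomial}
\sum_{i=0}^{d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.
\end{equation}
Margellos, Prandini and Lygeros \cite{MPL} related this result to compression learning \cite{FW95}. They showed that \eqref{eq:binomial} is exact whenever the sample has a unique compression set of size $d$ \cite[Theorem 3]{MPL}. They also treated cascades, that is, sequences of programs that share their scenarios and in which each program depends on the preceding solutions. Since uniqueness can fail in a cascade, their Theorem 7 gives only the larger bound
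\begin{equation}\label{eq:old}
\binom md(1-\epsilon)^{m-d},
\end{equation}
where $d$ is the sum of the compression sizes of the stages.

Later work has narrowed the gap between \eqref{eq:old} and \eqref{eq:binomial}. A stability property removes a logarithmic factor from the sample size required by \eqref{eq:old} \cite{BHMZ}; sharper bounds under this property are given in \cite{CG23,GC25,Berger}, and their tightness is studied in \cite{PT26}. The bound \eqref{eq:binomial} holds if the minimal compression set is unique and has at most $d$ elements \cite{Cal26a}. Without uniqueness, the best result we know of is due to Calafiore \cite{Cal26b}. For ordered decision rules, a class that contains cascades, he proves \eqref{eq:binomial} with the additional term $i=d$, and shows that within this class the term cannot be omitted. All these results require identically distributed samples, which excludes records that are collected over time or from different sources. For drifting distributions, Yan, Parise and Bitar \cite{YPB} obtain a Poisson binomial tail multiplied by the cardinality, or a covering number, of the decision set.

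In this paper we remove the requirement of identical distributions and retain an exact bound. Let the scenarios $\delta_i\sim\PP_i$ be independent, and let $V$ be the set of uncertainty values for which the solution of a cascade of convex programs, with $d$ variables in total, violates some constraint. Our main result, Theorem \ref{thm:cascade}, gives for all $\epsilon_1,\dots,\epsilon_m\in[0,1]$
\begin{equation}\label{eq:main}
\Pr\big\{\PP_i(V)\ge\epsilon_i\text{ for all }i\big\}\le\sum_{\substack{L\subseteq\{1,\dots,m\}\\|L|\le d-1}}\ \prod_{i\in L}\epsilon_i\prod_{i\notin L}(1-\epsilon_i).
\end{equation}
No relation between the $\PP_i$ is assumed, the programs may be degenerate, and equality can hold for every choice of the $\epsilon_i$. With identical distributions and levels, \eqref{eq:main} is \eqref{eq:binomial}. It thus supplies for cascades the bound that was unavailable in \cite{MPL}, without the extra term of \cite{Cal26b}. The theorem also covers discarded scenarios. The moment identities behind \eqref{eq:binomial} rely on the symmetry of the sample, so we use a dimension count instead.

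Section \ref{sec:learning} develops the learning results, including a bound on the error averaged over the $\PP_i$. Section \ref{sec:opt} applies them to a single scenario program, and Section \ref{sec:cascade} to cascades. Section \ref{sec:discussion} discusses the origin of the method and its limits, and Section \ref{sec:conclusion} concludes. The proofs are collected in three appendices, one for each of Sections \ref{sec:learning}--\ref{sec:cascade}.

\section{Learning results}\label{sec:learning}
\subsection{Ordered compression}
The uncertainty takes values in a measurable space $(\Delta,\mathcal D)$. A \emph{multisample} is a finite, possibly empty, collection of points of $\Delta$, in which repetitions count and order does not. We observe $S=\{\delta_i\}_{i=1}^m$, where the $\delta_i$ are independent and $\delta_i$ has distribution $\PP_i$. Write $[m]=\{1,\dots,m\}$, $S_I=\{\delta_i\}_{i\in I}$, $S_{-I}=S_{[m]\setminus I}$ and $\bar\PP=\frac1m\sum_i\PP_i$. As in \cite{MPL}, all sets and maps that occur are assumed measurable.

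Fix a target concept $T\in\mathcal D$. An \emph{algorithm} assigns to each multisample $Z$, labeled by the indicator of $T$, a hypothesis $H(Z)\in\mathcal D$. Its error set and its error under $\PP_i$ are
\[
V(Z)=H(Z)\,\triangle\,T,\qquad v_i(Z)=\PP_i\big(V(Z)\big).
\]

\begin{definition}[Compression set]
A subcollection $B\subseteq Z$ is a compression set of $Z$ if no element of $Z$ lies in $V(B)$.
\end{definition}

\begin{assumption}\label{ass:stable}
For every multisample $Z$, no element of $Z$ lies in $V(Z)$, and $H(B)=H(Z)$ for every compression set $B$ of $Z$.
\end{assumption}

Under this assumption, any collection between a compression set of $Z$ and $Z$ itself is again a compression set of $Z$.

\begin{assumption}\label{ass:order}
There are an integer $d\ge1$ and a map $w$ from multisamples to a totally ordered set such that:\\
1) Every multisample has a compression set with at most $d$ elements.\\
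2) If $B\subseteq Z$ then $w(B)\le w(Z)$, with equality if and only if $B$ is a compression set of $Z$.
\end{assumption}

This is the structure of LP-type problems \cite{SW92}, also used in \cite{Cal26b}. In optimization, $w$ will be the optimal cost. For $\eps=(\epsilon_1,\dots,\epsilon_m)\in[0,1]^m$ and an integer $q\ge0$, let
\[
\Psi_q(\eps)=\sum_{L\subseteq[m],\ |L|\le q}\ \prod_{i\in L}\epsilon_i\prod_{i\notin L}(1-\epsilon_i)
\]
be the probability of at most $q$ successes in independent trials with success probabilities $\epsilon_i$. By the Chernoff bound, $\Psi_q(\eps)\le\beta$ as soon as $\sum_i\epsilon_i\ge2\big(q+\ln(1/\beta)\big)$.

\begin{thm}\label{thm:ordered}
Under Assumptions \ref{ass:stable} and \ref{ass:order}, for any $\eps\in[0,1]^m$,
\[
\Pr\big\{v_i(S)\ge\epsilon_i\text{ for all }i\in[m]\big\}\le\Psi_d(\eps).
\]
\end{thm}

For identical distributions and levels, this bound is contained in \cite[Theorem 1]{Cal26b}. The event in Theorem \ref{thm:ordered} is the relevant one when the hypothesis is to be used under a distribution $\QQ$ to which each $\PP_i$ is related, since a large error under $\QQ$ then forces a lower bound on every $v_i(S)$; see Corollary \ref{cor:drift}.

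\subsection{Strengthening the compression assumption}
The next assumption is the uniqueness requirement of \cite[Assumption 2]{MPL}, stated for $\bar\PP$. Repeated points are counted as different elements.

\begin{assumption}\label{ass:unique}
For every $n\ge d$, $\bar\PP^n$-almost every multisample of size $n$ has exactly one compression set with $d$ elements.
\end{assumption}

\begin{thm}\label{thm:unique}
Under Assumptions \ref{ass:stable}--\ref{ass:unique}, for any $\eps\in[0,1]^m$,
\[
\Pr\big\{v_i(S)\ge\epsilon_i\text{ for all }i\in[m]\big\}\le\Psi_{d-1}(\eps).
\]
\end{thm}

For identical distributions, \cite[Theorem 3]{MPL} derives this bound from uniqueness alone. The next proposition shows that uniqueness alone no longer suffices when the distributions differ. Like the example in \cite[Proposition 2]{Cal26b}, which concerns a different bound, it exploits a cyclic structure.

\begin{proposition}\label{prop:cyclic}
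Let $m=d=3$. There are distributions $\PP_1,\PP_2,\PP_3$ and an assignment of hypotheses to triples of points such that:\\
1) For every $n\ge3$, $\bar\PP^n$-almost every multisample of size $n$ contains exactly one triple that is a compression set.\\
2) Almost surely $v_i(S)\ge1/2$ for all $i$, whereas $\Psi_2(\frac12,\frac12,\frac12)=\frac78$.
\end{proposition}

\subsection{Relaxing the consistency requirement}
Suppose now that $r$ samples are discarded and that the hypothesis computed from the others mislabels them. For $0\le r\le m$, let $E_r(\eps)$ be the event that there is a set $J\subseteq[m]$ with $|J|=r$ such that
\begin{equation}\label{eq:event}
\delta_j\in V(S_{-J})\ \text{ for all }j\in J,\qquad v_i(S_{-J})\ge\epsilon_i\ \text{ for all }i\in[m].
\end{equation}
A bound on $\Pr(E_r(\eps))$ applies to every rule for selecting such samples. The event $E_0(\eps)$ is that of Theorems \ref{thm:ordered} and \ref{thm:unique}.

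\begin{thm}\label{thm:discard}
Consider Assumptions \ref{ass:stable} and \ref{ass:order}. Let $q=d$, or let $q=d-1$ if Assumption \ref{ass:unique} also holds. Then, for any $r$ and $\eps$,
\begin{equation}\label{eq:discard}
\Pr\big(E_r(\eps)\big)\le\binom{q+r}{r}\Psi_{q+r}(\eps).
\end{equation}
\end{thm}

With $q=d-1$ and identical distributions and levels, \eqref{eq:discard} is the bound of \cite{CG11} and \cite[Theorem 5]{MPL}.

\subsection{The average error}
When the samples come from several sources, or from stratified sampling, the quantity of interest may be the pooled error $\bar\PP(V(S))$. The following result needs neither an order nor a bound on the compression size.

\begin{thm}\label{thm:average}
Consider Assumption \ref{ass:stable}. Let $I\subseteq[m]$ be selected from $S$ in any way such that $S_I$ is a compression set of $S$. Put $s=|I|$ and, if $s<m$, $\bar v=\frac1{m-s}\sum_{i\notin I}v_i(S)$.\\
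1) Fix $\beta\in(0,1)$, and for $s<m$ let $\varepsilon(s)\in(0,1)$ be the solution of
\[
\sum_{j=s}^{m-1}\binom js\binom ms^{-1}(1-\varepsilon)^{j-m}=\frac m\beta .
\]
Then $\Pr\{s<m\text{ and }\bar v>\varepsilon(s)\}\le\beta$.\\
2) If $s=d<m$ always, then for any $\epsilon\in(0,1)$,
\[
\Pr\{\bar v>\epsilon\}\le\min_{d\le j<m}\binom md\binom jd^{-1}(1-\epsilon)^{m-j}.
\]
\end{thm}

These are the i.i.d.\ bounds of \cite{CG23,GC25} and \cite{Berger}, respectively, with no loss. The constant $\beta$ in part 1) is optimal already for identical distributions \cite[Section 3.2]{Cal26b}. The pooled error is controlled through
\begin{equation}\label{eq:pooled}
\bar\PP\big(V(S)\big)\le\frac sm+\Big(1-\frac sm\Big)\bar v .
\end{equation}
For fixed confidence and $1\ll d\ll m$, part 2) and \eqref{eq:pooled} give $(2+o(1))d/m$, twice the i.i.d.\ value. The next proposition shows that this doubling does occur.

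\begin{proposition}\label{prop:shift}
For $1\le d\le m$ there are distributions $\PP_i$ and an algorithm satisfying Assumptions \ref{ass:stable}--\ref{ass:unique} such that
\[
\bar\PP\big(V(S)\big)=\frac{d-1}m+\Big(1-\frac{d-1}m\Big)\xi,\qquad \xi\sim\mathrm{Beta}(d,m-d+1).
\]
\end{proposition}

\section{Connection to optimization}\label{sec:opt}
\subsection{Scenario programs as ordered algorithms}
For a multisample $Z$, consider
\[
\mathcal P[Z]:\quad\min_{x\in\mathcal X}\ c^{\top}x\quad\text{subject to}\quad g(x,\delta)\le0\ \text{ for all }\delta\in Z,
\]
where $\mathcal X\subseteq\RR^{n_x}$ and $c\ne0$.

\begin{assumption}\label{ass:convex}
The set $\mathcal X$ and the functions $g(\cdot,\delta)$ are convex. For every multisample $Z$, the program $\mathcal P[Z]$ has a unique minimizer $x(Z)$.
\end{assumption}

Following \cite{MPL}, take $T=\Delta$ and $H(Z)=\{\delta:g(x(Z),\delta)\le0\}$. Then $v_i(Z)$ is the probability of constraint violation under $\PP_i$. The following fact is standard \cite{CC06}.

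\begin{proposition}\label{prop:single}
Under Assumption \ref{ass:convex}, Assumptions \ref{ass:stable} and \ref{ass:order} hold with $d=n_x$ and $w(Z)=c^\top x(Z)$.
\end{proposition}

\subsection{The scenario approach}
A convex program can have many compression sets, for instance when some $\PP_i$ has atoms. Convexity nevertheless yields the same conclusion as uniqueness.

\begin{thm}\label{thm:convex}
Under Assumption \ref{ass:convex}, inequality \eqref{eq:discard} holds with $q=n_x-1$. In particular,
\[
\Pr\Big\{\PP_i\big(\delta:g(x(S),\delta)>0\big)\ge\epsilon_i\text{ for all }i\in[m]\Big\}\le\Psi_{n_x-1}(\eps).
\]
\end{thm}

For identical distributions and levels, this recovers the feasibility theorems of \cite{CG08,CG11}. The feasible sets need not have interior points; for i.i.d.\ scenarios and $r=0$, that extension is due to Zhang and Yang (see \cite[Section 1.2]{Cal26b}).

\section{Cascading optimization problems}\label{sec:cascade}
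\subsection{Probabilistic performance guarantees}
Consider $K\ge1$ stages. Stage $k$ has decision variable $x_k\in\mathcal X_k\subseteq\RR^{n_k}$ and depends on the earlier decisions $x_{<k}=(x_1,\dots,x_{k-1})$:
\[
\mathcal P_k[x_{<k},Z]:\quad\min_{x_k\in\mathcal X_k}\ c_k^\top x_k\quad\text{subject to}\quad g_k(x_k,x_{<k},\delta)\le0\ \text{ for all }\delta\in Z .
\]

\begin{assumption}\label{ass:cascade}
There are positive integers $d_1,\dots,d_K$ such that, for every $k$, every $x_{<k}\in\mathcal X_1\times\dots\times\mathcal X_{k-1}$ and every multisample $Z$:\\
1) $\mathcal P_k[x_{<k},Z]$ has a unique minimizer.\\
2) Some subcollection of $Z$ with at most $d_k$ elements gives the same minimizer.\\
In addition, $c_K\neq0$, and the set $\mathcal X_K$ and the functions $g_K(\cdot,x_{<K},\delta)$ are convex.
\end{assumption}

The dependence on earlier decisions is arbitrary, and only the last stage has to be convex. For any convex stage one may take $d_k=n_k$. Let $x_k(Z)$ be the minimizer of $\mathcal P_k[x_{<k}(Z),Z]$. Take $T=\Delta$, and let $H(Z)$ be the complement of
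\[
V(Z)=\big\{\delta\in\Delta:\ g_k\big(x_k(Z),x_{<k}(Z),\delta\big)>0\text{ for some }k\big\}.
\]

\begin{proposition}\label{prop:cascade}
Under Assumption \ref{ass:cascade}, Assumptions \ref{ass:stable} and \ref{ass:order} hold with $d=d_1+\dots+d_K$ and with $w(Z)=\big(c_1^\top x_1(Z),\dots,c_K^\top x_K(Z)\big)$, ordered lexicographically.
\end{proposition}

\begin{thm}\label{thm:cascade}
Consider Assumption \ref{ass:cascade}, and let
\[
q=d_1+\dots+d_{K-1}+\min\{d_K,\ n_K-1\}.
\]
Then, for any distributions $\PP_1,\dots,\PP_m$ and any $\eps\in[0,1]^m$,
\begin{equation}\label{eq:cascade}
\Pr\big\{\PP_i(V(S))\ge\epsilon_i\text{ for all }i\in[m]\big\}\le\Psi_q(\eps).
\end{equation}
More generally, $\Pr(E_r(\eps))\le\binom{q+r}r\Psi_{q+r}(\eps)$ for every $0\le r\le m$.
\end{thm}

If all stages are convex, the choice $d_k=n_k$ gives \eqref{eq:main}. For identical distributions and a common level $\epsilon$, the right-hand side of \eqref{eq:cascade} never exceeds \eqref{eq:old}. Indeed $q\le d$, and at most $d$ successes in $m$ trials means that some $m-d$ trials all fail. A sample size of $2(q+\ln(1/\beta))/\epsilon$ now suffices for confidence $1-\beta$. The bound with discarding replaces the factor $\binom md$, which appears in the corresponding bound for cascades in \cite{MPL}, by a factor independent of $m$.

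\subsection{Tightness and drifting distributions}
\begin{proposition}\label{prop:tight}
For every $m$, $K$, $n_K$ and $\eps\in[0,1]^m$ there are distributions $\PP_i$ and a cascade of convex programs, with $n_1=\dots=n_{K-1}=1$ and $d_k=n_k$, for which \eqref{eq:cascade} is an equality.
\end{proposition}

The case $K=1$ shows that Theorem \ref{thm:convex} is tight for $r=0$. Suppose now that the decision will be applied under a distribution $\QQ$ that may differ from all the $\PP_i$.

\begin{cor}\label{cor:drift}
Consider Assumption \ref{ass:cascade}, let $q$ be as in Theorem \ref{thm:cascade}, and fix $\epsilon\in(0,1)$. Suppose that for each $i$ one of the following holds:\\
1) $\sup_{A\in\mathcal D}|\PP_i(A)-\QQ(A)|\le\rho_i$, in which case put $\epsilon_i=\max\{\epsilon-\rho_i,0\}$.\\
2) $\QQ\le\kappa_i\PP_i$ with $\kappa_i\geq1$, in which case put $\epsilon_i=\epsilon/\kappa_i$.\\
Then $\Pr\{\QQ(V(S))\ge\epsilon\}\le\Psi_q(\eps)$. For any values of the $\rho_i$ and $\kappa_i$, equality is attained by the cascades of Proposition \ref{prop:tight}.
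\end{cor}

Each sample thus contributes according to its own relevance, and including an outdated sample never worsens the bound. Wasserstein drift is covered in the same way. Suppose that $\PP_i$ is within $1$-Wasserstein distance $\rho_i$ of $\QQ$, and that the $i$th constraint of a single program is enforced on a ball of radius $a_i$ around $\delta_i$. By \cite[Lemma 3]{YPB}, a decision whose violation probability under $\QQ$ is at least $\epsilon$ violates this enlarged constraint with probability at least $\epsilon_i=\max\{\epsilon-\rho_i/a_i,0\}$. If the enlarged program, with scenarios $(\delta_i,a_i)$, satisfies Assumption \ref{ass:convex}, then Theorem \ref{thm:convex} gives the bound $\Psi_{n_x-1}(\eps)$ for its minimizer. The bounds of \cite{YPB} hold for all feasible points and without convexity, but they involve the size of the decision set.

\section{Discussion}\label{sec:discussion}
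The proofs of Theorems \ref{thm:ordered}--\ref{thm:discard}, \ref{thm:convex} and \ref{thm:cascade} pass to a large finite population, as is done for identical distributions in \cite{Cal26b}. They then bound the number of unfavorable multisamples by the dimension of a space of polynomials. This triangularity argument, and the vectors in general position that we use for discarded samples, come from the linear algebra proofs of the two families theorem \cite{Lov77,Fra82} and of the optimal fractional Helly theorem \cite{Kal84,AK85}. The closest combinatorial results are the colorful versions of the latter, for collapsible complexes \cite{BGT} and for Leray complexes \cite{McG}. They count the faces of a simplicial complex. Our unfavorable multisamples do not form a complex, because removing a scenario can decrease the violation probability, so we give a direct argument. The step from $d$ to $d-1$ uses the vanishing of a homology group. In a cascade it suffices to have this for the last stage, which explains the asymmetry in Assumption \ref{ass:cascade}.

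The proof of Theorem \ref{thm:average} is more elementary. It combines the subsampling argument of \cite{Berger,PT26} with the inequality of arithmetic and geometric means.

Two questions remain. We do not claim that \eqref{eq:discard} is attained for $r\ge1$. Also, for a fixed compression size, Theorem \ref{thm:average} and Proposition \ref{prop:shift} determine the worst pooled error only to leading order. We do not know whether the law in Proposition \ref{prop:shift} is the exact worst case.

\section{Concluding remarks}\label{sec:conclusion}
The exact bound of the scenario approach does not depend on the scenarios having a common distribution. For independent scenarios it takes the form of a Poisson binomial tail, and in this form it holds, and is attained, for convex programs and for cascades, degenerate or not. It gives exact guarantees under drift and extends to discarded scenarios. For the pooled error, heterogeneous data cost a factor of two to leading order, and this factor is unavoidable.

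\section*{Appendix A: Proofs of Section \ref{sec:learning}}
In Lemmas \ref{lem:count}--\ref{lem:unique}, Assumptions \ref{ass:stable} and \ref{ass:order} are in force.

A \emph{pool} is a disjoint union $G=G_1\cup\dots\cup G_m$ of sets of $N$ elements each, where every element carries a value in $\Delta$. Subsets of $G$ are regarded as multisamples. For $Z\subseteq G$, let $F(Z)$ be the set of elements of $G$ whose value lies in $V(Z)$. A \emph{transversal} is a tuple $R=(R_1,\dots,R_m)$ with $R_i\in G_i$. We write $R_I=\{R_i:i\in I\}$ and $R_{-I}=R_{[m]\setminus I}$.

We use real simplicial chains on $G$. A chain is a linear combination of oriented subsets of the same cardinality, and its boundary is defined by
\[
\partial[e_0,\dots,e_p]=\sum_{l=0}^p(-1)^l[e_0,\dots,\widehat{e_l},\dots,e_p],\qquad\partial[e_0]=[\emptyset].
\]
A \emph{cycle} is a chain with zero boundary. Sets $R_I$ are oriented by increasing index. For nonempty $B\subseteq G$, put
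\[
\mathcal L(B)=\big\{C\subseteq B\cup F(B):\ |C|=|B|,\ w(C)\le w(B)\big\}.
\]
Call $B$ \emph{free} if its coefficient is zero in every cycle supported on $\mathcal L(B)$. Call the pool \emph{$q$-reducible} if every $Z\subseteq G$ has a compression set $B$ such that either $|B|\le q$, or $|B|=q+1$ and $B$ is free.

If $B$ is free, then $\partial B$ is not in the span of the chains $\partial C$ with $C\in\mathcal L(B)\setminus\{B\}$. Hence there is a linear functional $\eta$ with
\begin{equation}\label{eq:eta}
\eta(\partial B)=1,\qquad\eta(\partial C)=0\ \text{ for all }C\in\mathcal L(B)\setminus\{B\}.
\end{equation}

\begin{lemma}\label{lem:count}
Let the pool be $q$-reducible, and let $\nu_1,\dots,\nu_m\in\{0,\dots,N\}$. For a transversal $R$ and a set $J\subseteq[m]$ with $|J|=r$, call $(R,J)$ critical if
\[
R_J\subseteq F(R_{-J})\quad\text{and}\quad|F(R_{-J})\cap G_i|\ge\nu_i\ \text{ for all }i\in[m].
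\]
The number of critical pairs is at most $\binom{q+r}rN^m\,\Psi_{q+r}(\nu_1/N,\dots,\nu_m/N)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a space of functions.} Identify $G_i$ with $\{1,\dots,N\}$, and let $U_i$ be the space of polynomial functions on $G_i$ of degree less than $N-\nu_i$. By interpolation, any function on at most $N-\nu_i$ points of $G_i$ extends to an element of $U_i$. Let $\mathcal Y$ be spanned by the products $R\mapsto\prod_if_i(R_i)$ in which $f_i\in U_i$ for all but at most $q+r$ indices. It has a basis of monomials whose exponents $\alpha_i\in\{0,\dots,N-1\}$ satisfy $\alpha_i\ge N-\nu_i$ for at most $q+r$ indices. Therefore
\[
\dim\mathcal Y=N^m\,\Psi_{q+r}(\nu_1/N,\dots,\nu_m/N).
\]
Let $u_i=(1,i,\dots,i^{q+r-1})^\top\in\RR^{q+r}$ for $i\in[m]$. Any collection of at most $q+r$ of these vectors is linearly independent. Write $u_J$ for the columns $u_j$, $j\in J$, in increasing order. Let $\mathcal A$ be spanned by the functions $J\mapsto\det(a_1,\dots,a_q,u_J)$ on $r$-element sets, with $a_l\in\RR^{q+r}$; an empty determinant equals $1$. Each such function is a combination of the $r\times r$ minors of $u_J$, so $\dim\mathcal A\le\binom{q+r}r$. Let $\mathcal F$ be spanned by the functions $(R,J)\mapsto y(R)a(J)$ with $y\in\mathcal Y$ and $a\in\mathcal A$.

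For each critical pair $(R,J)$ we will construct $f\in\mathcal F$ such that $f(R,J)\neq0$, and $f(R',J')=0$ for every other critical pair with $w(R'_{-J'})\le w(R_{-J})$. If the critical pairs are listed by nondecreasing value of $w$, the values of these functions form a triangular matrix with nonzero diagonal. The number of critical pairs is then at most $\dim\mathcal F\le\dim\mathcal Y\cdot\dim\mathcal A$, as required.

\emph{Step 2: a common factor.} Fix a critical pair $(R,J)$. Let $B=R_I$, with $I\cap J=\emptyset$, be the compression set of $R_{-J}$ given by reducibility. Then $w(B)=w(R_{-J})$ and $F:=F(B)=F(R_{-J})$.

For $i\notin J$, the set $G_i\setminus F$ contains $R_i$ and has at most $N-\nu_i$ elements. Choose $y_i\in U_i$ equal to $1$ at $R_i$ and to $0$ on the rest of $G_i\setminus F$. For $j\in J$, let $y_j$ be the indicator of $R_j$. Put $\mu(R')=\prod_iy_i(R'_i)$. Then $\mu(R)=1$, and
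\begin{equation}\label{eq:mu}
\mu(R')\ne0\quad\Longrightarrow\quad R'_J=R_J\subseteq F\ \text{ and }\ R'_i\in\{R_i\}\cup F\text{ for all }i.
\end{equation}
We claim that, for $|J'|=r$,
\begin{equation}\label{eq:isolate}
\mu(R')\ne0,\quad B\subseteq R'_{-J'},\quad w(R'_{-J'})\le w(B)\quad\Longrightarrow\quad(R',J')=(R,J).
\end{equation}
Indeed, by Assumption \ref{ass:order}, $B$ is then a compression set of $R'_{-J'}$, so $R'_{-J'}$ is disjoint from $F$. By \eqref{eq:mu} we get $J\subseteq J'$, hence $J'=J$, and then $R'_i=R_i$ for every $i$.

\emph{Step 3: the case $|B|\le q$.} Choose $a_1,\dots,a_q$ that include the vectors $u_i$, $i\in I$, and form a basis of $\RR^{q+r}$ together with $u_J$. Let
\[
f(R',J')=\mu(R')\,\mathbf 1\{R'_I=B\}\,\det(a_1,\dots,a_q,u_{J'}).
\]
Only the factors with index in $I\cup J$ can lie outside the spaces $U_i$, so $f\in\mathcal F$. Also $f(R,J)\ne0$. If $f(R',J')\ne0$, then $\mu(R')\ne0$, $R'_I=B$ and $J'\cap I=\emptyset$. Thus $B\subseteq R'_{-J'}$, and \eqref{eq:isolate} gives the required property.

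\emph{Step 4: the case where $|B|=q+1$ and $B$ is free.} Take $\eta$ as in \eqref{eq:eta}, and let $M=I\cup J$, so that $|M|=q+r+1$. There is a relation $\sum_{i\in M}\lambda_iu_i=0$ in which every $\lambda_i$ is nonzero. Put $\tilde u_i=\lambda_iu_i$ and
\[
f(R',J')=\mu(R')\sum_{A\subseteq M,\ |A|=q}\eta(R'_A)\,\det(\tilde u_A,u_{J'}).
\]
The function $\eta(R'_A)$ depends only on the coordinates in $A$. So $\mu(R')\eta(R'_A)$ is a combination of products in which only the factors with index in $A\cup J$ can lie outside the spaces $U_i$. Hence $f\in\mathcal F$.

Let $J''\subseteq M$ have $r$ elements, and write $D=M\setminus J''=\{i_0<\dots<i_q\}$. The determinant $\det(\tilde u_A,u_{J''})$ vanishes unless $A=D\setminus\{i_l\}$ for some $l$. Since $\sum_l\tilde u_{i_l}$ lies in the span of $u_{J''}$,
\[
\det(\tilde u_{D\setminus\{i_l\}},u_{J''})=(-1)^l\det(\tilde u_{D\setminus\{i_0\}},u_{J''}).
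\]
The last determinant, which we denote by $\omega_{J''}$, is nonzero. Consequently
\begin{equation}\label{eq:cobound}
\sum_{A\subseteq M,\ |A|=q}\eta(R'_A)\det(\tilde u_A,u_{J''})=\omega_{J''}\,\eta\big(\partial R'_{M\setminus J''}\big).
\end{equation}
In particular $f(R,J)=\omega_J\ne0$.

Now suppose that $f(R',J')\ne0$ and $w(R'_{-J'})\le w(B)$. Express each $u_j$ with $j\in J'\setminus M$ as a combination of the $u_i$, $i\in M$. By multilinearity, $\det(\,\cdot\,,u_{J'})$ is a combination of the forms $\det(\,\cdot\,,u_{J''})$ with $J'\cap M\subseteq J''\subseteq M$ and $|J''|=r$. By \eqref{eq:cobound}, for one such $J''$ the set $C=R'_{M\setminus J''}$ satisfies $\eta(\partial C)\ne0$. We have $C\subseteq R'_{-J'}$, so $w(C)\le w(B)$. Moreover $\mu(R')\neq0$, so $C\subseteq B\cup F$ by \eqref{eq:mu}. Thus $C\in\mathcal L(B)$, and \eqref{eq:eta} forces $C=B$. Now \eqref{eq:isolate} gives $(R',J')=(R,J)$.
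\end{proof}

A \emph{random pool} is one whose values are independent, those in $G_i$ having distribution $\PP_i$.

\begin{lemma}\label{lem:limit}
If for every $N$ the random pool is almost surely $q$-reducible, then \eqref{eq:discard} holds for all $r$ and $\eps$.
\end{lemma}

\begin{proof}
Let $p_J$ be the probability of \eqref{eq:event} for a fixed $J$. Fix $\theta>0$ and put $\nu_i=\lfloor N\max\{\epsilon_i-\theta,0\}\rfloor$. The values on a fixed transversal $R$ have the same law as $(\delta_1,\dots,\delta_m)$. Conditionally on these values, the other $N-1$ elements of $G_i$ belong to $F(R_{-J})$ independently, each with probability $v_i(R_{-J})$. Hence $(R,J)$ is critical with probability at least $\pi_Np_J$, where
\[
\pi_N=\prod_{i=1}^m\Pr\big\{\mathrm{Bin}(N-1,\epsilon_i)\ge\nu_i\big\}\longrightarrow1\qquad(N\to\infty).
\]
Taking expectations in Lemma \ref{lem:count} and dividing by $N^m$, we get
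\[
\pi_N\sum_{|J|=r}p_J\le\binom{q+r}r\Psi_{q+r}(\nu_1/N,\dots,\nu_m/N).
\]
Let $N\to\infty$ and then $\theta\to0$. The claim follows because $\Psi_{q+r}$ is continuous and $\Pr(E_r(\eps))\le\sum_Jp_J$.
\end{proof}

\begin{lemma}\label{lem:unique}
Suppose that every subset of the pool with at least $d$ elements has exactly one compression set with $d$ elements. Then every $B\subseteq G$ with $|B|=d$ is free.
\end{lemma}

\begin{proof}
Let $z$ be a cycle supported on $\mathcal L(B)$. The full simplex on $B\cup F(B)$ is acyclic, so $z=\partial\sigma$ for a chain $\sigma$ of $(d+1)$-element subsets of $B\cup F(B)$. We modify $\sigma$, without changing $\partial\sigma$, until every set in its support has value at most $w(B)$.

Suppose that the largest value of $w$ on the support of $\sigma$ exceeds $w(B)$. Take a set attaining it, and let $C$ be its compression set with $d$ elements. By maximality, $C$ is a compression set of every set in the support that contains it. Write the corresponding part of $\sigma$ as $\sum_e\tau_e[e,C]$ with all $\tau_e\neq0$; each such $e$ lies outside $F(C)$. The coefficient of $C$ in $z$ is $\sum_e\tau_e$, and it is zero because $w(C)>w(B)$. Fix one of these elements, $e_0$, and replace $\sigma$ by
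\[
\sigma-\sum_{e\ne e_0}\tau_e\,\partial[e_0,e,C].
\]
Here $\partial[e_0,e,C]$ equals $[e,C]-[e_0,C]$ plus terms on subsets of $C\cup\{e_0,e\}$ that do not contain $C$. Since $C$ is the only $d$-element compression set of $C\cup\{e_0,e\}$, these subsets have value less than $w(C)$. The replacement therefore removes all sets containing $C$ and introduces only sets of smaller value. As the pool is finite, the procedure terminates.

At the end, no set in the support of $\sigma$ contains $B$, because $w(B\cup\{e\})>w(B)$ for $e\in F(B)$. So the coefficient of $B$ in $z=\partial\sigma$ is zero.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ordered}, \ref{thm:unique} and \ref{thm:discard}]
By Assumption \ref{ass:order}, every pool is $d$-reducible. Suppose that Assumption \ref{ass:unique} also holds. Since $\PP_i\le m\bar\PP$, the random pool almost surely satisfies the hypothesis of Lemma \ref{lem:unique}. It is then $(d-1)$-reducible: a set with fewer than $d$ elements is its own compression set, and any other set has a free one with $d$ elements. Lemma \ref{lem:limit} gives Theorem \ref{thm:discard}, and the case $r=0$ gives the other two theorems.
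\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cyclic}]
Let $T=\Delta=\{a,a',b,b',c,c'\}\times(0,1)$, and call the two coordinates the type and the height. To each set $\tau$ of three types attach a set $X(\tau)$ of further types according to the table, with $X(\tau)=\emptyset$ for the ten sets not listed.
\[
\begin{array}{c|c|c|c|c|c|c|c}
\tau&aa'b&aa'b',\ abb',\ a'bb'&aa'c,\ bb'c&acc'&bcc'&a'cc'&b'cc'\\\hline
X(\tau)&b'cc'&cc'&c'&b&a'&b'&a
\end{array}
\]
Every set $\Sigma$ of at least three types satisfies $\tau\subseteq\Sigma\subseteq\tau\cup X(\tau)$ for some $\tau$. If $|\Sigma|=3$, take $\tau=\Sigma$. If $\Sigma$ contains at least three of $a,a',b,b'$, one of the first four listed sets works. The six remaining sets consist of $c,c'$ and two further types, and are covered by the last six listed sets. There are $42$ sets $\Sigma$ and $8+3\cdot4+6\cdot2+10=42$ admissible pairs $(\tau,\Sigma)$, so $\tau$ is unique.

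In a triple with distinct heights, call the highest member of each type its leader. The hypothesis of the triple consists of its three members and the following points.
\begin{itemize}
\item If the triple has three different types $\tau$: the points with type in $X(\tau)$, and the points with type in $\tau$ that are lower than the leader of that type.
\item Otherwise: the points whose type occurs in the triple and which are lower than the leader of that type and lower than every member that is not a leader.
\end{itemize}
For a triple with tied heights, let the hypothesis be the triple itself.

Consider a multisample of at least three points with distinct heights. If it has at least three types, its only compression triple consists of the highest point of each type in the corresponding $\tau$. If it has at most two types, its only compression triple consists of the highest point of each type, completed by the highest remaining points.

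Let $\PP_1,\PP_2,\PP_3$ be uniform on the points with types in $\{a,a'\}$, $\{b,b'\}$ and $\{c,c'\}$, respectively. Heights are almost surely distinct, which proves 1). The sample $S$ has one type from each pair, so $X(\tau)=\emptyset$. The other type of each pair then lies entirely in $V(S)$, which proves 2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:average}]
For $L\subseteq[m]$ with $|L|=j<m$, define
\[
W_L=\prod_{i\notin L}\frac{\mathbf 1\{\delta_i\notin V(S_L)\}}{1-v_i(S_L)},
\]
where a factor is zero if its denominator is zero. Conditioning on $S_L$ shows that $\mathbb E\,W_L\le1$. It also shows that, almost surely, no factor has numerator one and denominator zero.

If $I\subseteq L$, then $H(S_L)=H(S)$ by Assumption \ref{ass:stable}, so almost surely $W_L=\prod_{i\notin L}(1-v_i(S))^{-1}$. For $s\le j$ there are $\binom{m-s}{m-j}$ such sets $L$, and each $i\notin I$ lies outside a fraction $(m-j)/(m-s)$ of them. Two applications of the inequality of arithmetic and geometric means give
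\[
\sum_{L\supseteq I,\ |L|=j}W_L\ \ge\ \binom{m-s}{m-j}\prod_{i\notin I}\big(1-v_i(S)\big)^{-\frac{m-j}{m-s}}\ \ge\ \binom{m-s}{m-j}(1-\bar v)^{j-m}.
\]
Take expectations, divide by $\binom mj$, and use $\binom{m-s}{m-j}/\binom mj=\binom js/\binom ms$ to obtain
\begin{equation}\label{eq:moment}
\mathbb E\Big[\mathbf 1\{s\le j\}\binom js\binom ms^{-1}(1-\bar v)^{j-m}\Big]\le1 .
\end{equation}
Markov's inequality applied to \eqref{eq:moment} gives 2). For 1), sum \eqref{eq:moment} over $j=0,\dots,m-1$. The resulting random variable has mean at most $m$, and it exceeds $m/\beta$ whenever $s<m$ and $\bar v>\varepsilon(s)$. Markov's inequality applies again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shift}]
Let $T=\Delta=[m]\times(0,1)$, and let $\PP_i$ be uniform on $\{i\}\times(0,1)$. Given $Z$, pick points $p_1,\dots,p_d$ in turn. At step $k$, give each point $(\ell,t)$ not yet picked the key $(\chi,t,\ell)$, ordered lexicographically, where $\chi=1$ if an earlier pick has label $\ell$ and $\chi=0$ otherwise. Let $p_k$ be the point of $Z$ with the largest key; if none remains, make no pick and use the key $-\infty$. Let $V(Z)$ consist of the points that at some step are not yet picked and have a key larger than that of the pick. Let $w(Z)$ be the list of the $d$ keys, ordered lexicographically.

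No element of $Z$ lies in $V(Z)$. Let $B\subseteq Z$. If $Z$ avoids $V(B)$, then $B$ and $Z$ have the same picks. Otherwise their picks agree up to the first step at which a point of $Z$ has a larger key than the pick of $B$, so $w(Z)>w(B)$. The compression sets of $Z$ are therefore exactly the subcollections that contain all its picks. This gives Assumptions \ref{ass:stable}--\ref{ass:unique}.

The points of $S$ have different labels, so the picks are the $d$ points with the largest second coordinates. Let $t^*$ be the $d$th largest of these coordinates. Then $v_i(S)=1$ for the labels of $p_1,\dots,p_{d-1}$, and $v_i(S)=1-t^*$ for the other labels. Finally, $\xi=1-t^*$ has the stated Beta law.
\end{proof}

\section*{Appendix B: Proofs of Section \ref{sec:opt}}
\begin{proof}[Proof of Proposition \ref{prop:single}]
No element of $Z$ lies in $V(Z)$, since $x(Z)$ is feasible. Let $B\subseteq Z$. If $x(B)$ is feasible for $\mathcal P[Z]$, then $x(Z)=x(B)$. Otherwise $x(Z)$ is feasible for $\mathcal P[B]$ and differs from its unique minimizer, so $w(Z)>w(B)$.

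It remains to bound the compression size. The convex sets $\{x\in\mathcal X:g(x,\delta)\le0\}$, $\delta\in Z$, have a common point, but they have none in common with $\{x\in\mathcal X:c^\top x<w(Z)\}$. By Helly's theorem, at most $n_x$ of them already have no common point with the latter set. The corresponding subcollection $B$ satisfies $w(B)=w(Z)$, and so is a compression set.
\end{proof}

Recall that the nerve of a family of sets is the simplicial complex of its subfamilies with nonempty intersection. We use Wegner's theorem \cite{Weg75}: the nerve of a finite family of convex sets in $\RR^p$ has zero reduced homology in every dimension $j\ge p$. For $p=0$ this holds because the nerve is a simplex.

\begin{lemma}\label{lem:convex}
Under Assumption \ref{ass:convex}, in any pool every set $B$ with $|B|=n_x$ is free.
\end{lemma}

\begin{proof}
Put $\gamma=w(B)$ and $G'=B\cup F(B)$. For $e\in G'$ with value $\delta_e$, let
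\[
A_e=\{x\in\mathcal X:\ c^\top x=\gamma,\ g(x,\delta_e)\le0\}.
\]
These are convex subsets of an affine space of dimension $n_x-1$. Let $\mathcal N$ be their nerve.

Take $C\in\mathcal L(B)$. Both $x(C)$ and $x(G')$ are feasible for $\mathcal P[C]$, and $c^\top x(C)\le\gamma\le c^\top x(G')$. The segment between them therefore contains a point of $\bigcap_{e\in C}A_e$. So $C$ is a face of $\mathcal N$.

A cycle $z$ supported on $\mathcal L(B)$ is thus a cycle of $\mathcal N$ of dimension $n_x-1$. By Wegner's theorem, $z=\partial\sigma$ for a chain $\sigma$ of faces of $\mathcal N$ with $n_x+1$ elements. By uniqueness of the minimizer, $\bigcap_{e\in B}A_e=\{x(B)\}$, and $x(B)\notin A_e$ for $e\in F(B)$. Hence no face of $\mathcal N$ properly contains $B$, and the coefficient of $B$ in $z$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
By Proposition \ref{prop:single} and Lemma \ref{lem:convex}, every pool is $(n_x-1)$-reducible. Apply Lemma \ref{lem:limit}.
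\end{proof}

\section*{Appendix C: Proofs of Section \ref{sec:cascade}}
\begin{proof}[Proof of Proposition \ref{prop:cascade}]
By feasibility, no element of $Z$ lies in $V(Z)$. Let $B\subseteq Z$. If $Z$ avoids $V(B)$, induction on $k$ gives $x_k(Z)=x_k(B)$ for all $k$. Otherwise let $k$ be the first stage at which the solution for $B$ violates a constraint of $Z$. Then $x_{<k}(Z)=x_{<k}(B)$, and uniqueness of the minimizer gives $c_k^\top x_k(Z)>c_k^\top x_k(B)$. Thus $w(Z)>w(B)$.

For each $k$, choose $B_k\subseteq Z$ with $|B_k|\le d_k$ such that $\mathcal P_k[x_{<k}(Z),B_k]$ has minimizer $x_k(Z)$. Every collection between $B_k$ and $Z$ gives the same minimizer. By induction, $B=B_1\cup\dots\cup B_K$ satisfies $x_k(B)=x_k(Z)$ for all $k$, so it is a compression set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cascade}]
By Lemma \ref{lem:limit}, it suffices to show that every pool $G$ is $q$-reducible. If $d_K\le n_K-1$, this follows from Proposition \ref{prop:cascade}. Assume therefore that $q=d_1+\dots+d_{K-1}+n_K-1$.

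Fix $Z\subseteq G$. The last stage with the earlier decisions frozen, $\mathcal P_K[x_{<K}(Z),\,\cdot\,]$, is a single program satisfying Assumption \ref{ass:convex}. Denote its objects by $w^*$, $F^*$ and $\mathcal L^*$. Choose $B_1,\dots,B_K$ as in the preceding proof, with $|B_K|\le n_K$ by Proposition \ref{prop:single}. Put $B'=B_1\cup\dots\cup B_{K-1}$ and $B=B'\cup B_K$. If $|B|\le q$, there is nothing to prove. Otherwise $|B|=q+1$, $|B_K|=n_K$ and $B'\cap B_K=\emptyset$, and we must show that $B$ is free.

Let $z$ be a cycle supported on $\mathcal L(B)$. Write
\[
z=\sum_Cz'_C\,[C,B']+(\text{terms on sets that do not contain }B'),
\]
where $C$ ranges over the $n_K$-element sets disjoint from $B'$. The part of $\partial z$ on sets containing $B'$ is $\sum_Cz'_C[\partial C,B']$. Hence $z'=\sum_Cz'_C\,C$ is a cycle. We claim that it is supported on $\mathcal L^*(B_K)$.

Suppose that $z'_C\ne0$, and let $Y=C\cup B'$, so that $Y\in\mathcal L(B)$ and $w(Y)\le w(Z)$. We show by induction that $x_k(Y)=x_k(Z)$ for $k<K$. If $x_{<k}(Y)=x_{<k}(Z)$, then $x_k(Y)$ is feasible for $\mathcal P_k[x_{<k}(Z),B_k]$ because $B_k\subseteq Y$. Its cost is at most $c_k^\top x_k(Z)$, because $w(Y)\le w(Z)$ and the first $k-1$ entries agree. Uniqueness of the minimizer gives $x_k(Y)=x_k(Z)$.

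It follows that the last stage for $Y$ is the frozen program, and comparison of the last entries gives
\[
w^*(C)\le w^*(Y)\le c_K^\top x_K(Z)=w^*(B_K).
\]
It also follows that the elements of $C$ satisfy the constraints of the first $K-1$ stages at the solution for $Z$. Any of them that lies in $F(B)$ must therefore violate the last constraint, and so lies in $F^*(B_K)$. Thus $C\subseteq B_K\cup F^*(B_K)$, which proves the claim.

By Lemma \ref{lem:convex}, $z'_{B_K}=0$. Up to sign this is the coefficient of $B$ in $z$, so $B$ is free.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
Let $\Delta=[0,1]$. Under $\PP_i$, let $\delta$ equal $0$ with probability $1-\epsilon_i$ and be uniform on $(0,1]$ otherwise. For $k<K$, take $\mathcal X_k=[0,1]$, $c_k=1$ and
\[
g_k(x_k,x_{<k},\delta)=\delta\,\mathbf 1\{\delta\notin\{x_1,\dots,x_{k-1}\}\}-x_k .
\]
These stages return the $K-1$ largest distinct positive scenarios, padded with zeros. Let $\mathcal X_K$ be the Euclidean unit ball of $\RR^{n_K}$. For $y\in\mathcal X_K$, write $p_y(t)=y_1+y_2t+\dots+y_{n_K}t^{n_K-1}$. The last stage minimizes $y_1$, with
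\[
g_K(y,x_{<K},\delta)=|p_y(\delta)|\,\mathbf 1\{\delta\notin\{0,x_1,\dots,x_{K-1}\}\}.
\]
If at least $n_K$ distinct roots are imposed, the only feasible point is $y=0$. If fewer are imposed, the feasible set is the unit ball of a subspace on which $y_1$ does not vanish identically, because the roots are positive. The minimizer is then unique and nonzero. So Assumption \ref{ass:cascade} holds with $d_k=n_k$, and $q=K+n_K-2$.

With probability $\Psi_q(\eps)$, at most $q$ scenarios are positive. In that case at most $n_K-1$ roots are imposed, so $p_y$ is a nonzero polynomial and $V(S)$ contains all but finitely many points of $(0,1]$. Hence $\PP_i(V(S))\ge\epsilon_i$ for all $i$. Together with Theorem \ref{thm:cascade}, this gives equality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:drift}]
In both cases $\QQ(V(S))\ge\epsilon$ implies $\PP_i(V(S))\ge\epsilon_i$, so the bound follows from \eqref{eq:cascade}. For equality, take the cascade and the distributions of the preceding proof. Let $\QQ$ put mass $1-\epsilon$ at $0$ and spread mass $\epsilon$ uniformly on $(0,1]$. Then condition 1) or 2) holds for each $i$, as prescribed, and $\QQ(V(S))\ge\epsilon$ whenever at most $q$ scenarios are positive.
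\end{proof}

\begin{thebibliography}{99}
\bibitem{CG08} M.~C. Campi and S. Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, pp.~1211--1230, 2008.
\bibitem{CC06} G.~C. Calafiore and M.~C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Automat. Control}, vol.~51, pp.~742--753, 2006.
\bibitem{MPL} K. Margellos, M. Prandini and J. Lygeros, ``On the connection between compression learning and scenario based optimization,'' arXiv:1403.0950, 2014. Statement numbers refer to the March 2014 text.
\bibitem{FW95} S. Floyd and M. Warmuth, ``Sample compression, learnability, and the Vapnik--Chervonenkis dimension,'' \emph{Machine Learning}, vol.~21, pp.~269--304, 1995.
\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, ``Proper learning, Helly number, and an optimal SVM bound,'' \emph{Proc. COLT}, pp.~582--609, 2020.
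\bibitem{CG23} M.~C. Campi and S. Garatti, ``Compression, generalization and learning,'' \emph{J. Mach. Learn. Res.}, vol.~24, no.~339, pp.~1--74, 2023.
\bibitem{GC25} S. Garatti and M.~C. Campi, ``Non-convex scenario optimization,'' \emph{Math. Program.}, vol.~209, 2025.
\bibitem{Berger} G.~O. Berger, ``Improved compression-based PAC bounds for general scenario decision making,'' arXiv:2501.08884, 2025.
\bibitem{PT26} D. Paccagnan and M. Tirlea, ``Preferent compression bounds are tight,'' arXiv:2609.36030, 2026.
\bibitem{Cal26a} G.~C. Calafiore, ``Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification,'' arXiv:2609.01355, 2026.
\bibitem{Cal26b} G.~C. Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351, 2026.
\bibitem{YPB} S. Yan, F. Parise and E. Bitar, ``Data-driven approximations of chance constrained programs in nonstationary environments,'' arXiv:2205.03748, 2022.
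\bibitem{SW92} M. Sharir and E. Welzl, ``A combinatorial bound for linear programming and related problems,'' \emph{Proc. STACS}, 1992.
\bibitem{CG11} M.~C. Campi and S. Garatti, ``A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality,'' \emph{J. Optim. Theory Appl.}, vol.~148, pp.~257--280, 2011.
\bibitem{Lov77} L. Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}, Academic Press, pp.~45--86, 1977.
\bibitem{Fra82} P. Frankl, ``An extremal problem for two families of sets,'' \emph{European J. Combin.}, vol.~3, pp.~125--127, 1982.
\bibitem{Kal84} G. Kalai, ``Intersection patterns of convex sets,'' \emph{Israel J. Math.}, vol.~48, pp.~161--174, 1984.
\bibitem{AK85} N. Alon and G. Kalai, ``A simple proof of the upper bound theorem,'' \emph{European J. Combin.}, vol.~6, pp.~211--214, 1985.
\bibitem{BGT} D. Bulavka, A. Goodarzi and M. Tancer, ``Optimal bounds for the colorful fractional Helly theorem,'' arXiv:2010.15765, 2020.
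\bibitem{McG} D. McGinnis, ``Multi-graded generic initial ideals, regularity, and the optimal colorful fractional Helly theorem for $d$-Leray complexes,'' arXiv:2608.25891, 2026.
\bibitem{Weg75} G. Wegner, ``$d$-collapsing and nerves of families of convex sets,'' \emph{Arch. Math.}, vol.~26, pp.~317--321, 1975.
\end{thebibliography}

\end{document}
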